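# The Price of Adapting to Switching Byzantine Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

DynaBRO (Dorfman, Yehya and Levy, 2024) learns in the presence of Byzantine workers whose identities switch, provided it is told the noise level. Its authors ask whether adaptivity must cost robustness to switching, and whether one method can adapt to the noise, the smoothness and the Byzantine fraction together. We answer both questions by determining the trade-off. Consider $m$ workers, $T$ steps, a noise bound $V$, and a Byzantine fraction $\delta$ whose identities change fewer than $S$ times. For smooth convex problems with $\delta m\ge\log_2T$, the best nontrivial error guarantees are, up to logarithmic factors and an $O(1/T)$ term, exactly

$$V\sqrt{(1/m+\delta^2S)/T}\;+\;\alpha(V)\;+\;\alpha^*(\delta S/T).$$

Here $\alpha$ is a convex function chosen by the designer and $\alpha^*$ is its Legendre transform. Adapting to the smoothness, to $\delta$ and to $S$ therefore costs only logarithms. Adapting to $V$ as well costs only logarithms while $\delta S\le\sqrt{T/m}$. Slightly beyond that threshold, every method with the optimal fault-free rate at all noise levels has constant error on a noiseless problem. The same threshold holds for non-convex objectives.

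## 1 Introduction

A server that collects gradients from unreliable workers must decide which unusual messages to believe. When the faulty workers are fixed, time helps: honest outliers eventually appear at every worker, while faults remain within a minority. When identities switch, faults also move from worker to worker. The server then needs another way to separate them from noise.

Dorfman et al. (2024) use a known noise bound $V$ for this purpose. In their non-convex guarantee, switching contributes a term of order $V^2(\delta+1/m)S/T$ if the smoothness $L$ and the fraction $\delta$ are also known, and $V^2S/T$ otherwise. They ask whether this loss is inherent. They also ask whether knowledge of $V$ can be dropped at the same time.

We show that the loss is not inherent, but that dropping $V$ has a price. The price cannot be summarized by one minimax rate, because protection against large noise and protection against frequent switching compete. We characterize the combinations that can be achieved.

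In Section 3 we prove that these two kinds of error satisfy Young's inequality for every algorithm. In Section 4 we introduce a multiscale aggregation rule that needs $V$ but neither $\delta$ nor $S$. In Section 5 we use it to attain every pair of conjugate functions, which shows that Young's inequality is the only obstruction to adaptation. Complete proofs are in the appendices.

## 2 Preliminaries and Related Work

### 2.1 Problem Formulation and Assumptions

The server minimizes $f(x)=\mathbb E_{\xi\sim\mathcal D}F(x;\xi)$ over $\mathcal K\subseteq\mathbb R^d$ with $m\ge3$ workers and $T\ge2$ steps. At step $t$ it broadcasts $x_t$. Each worker $i$ draws a fresh independent sample, which defines its *clean* gradient $\nabla F(x_t;\xi_{t,i})$. An adversary then picks a set $B_t$ of at most $b=\delta m$ workers and replaces their messages. Here $b$ is an integer and $\delta\le1/3$. The adversary sees all past and present randomness, but no future randomness.

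A *phase* is a maximal interval on which $B_t$ is constant. We allow at most $S$ phases, where $1\le S\le T$, so $S=1$ is the static setting.

**Assumption 2.1 (Bounded noise).** $\|\nabla F(x;\xi)-\nabla f(x)\|\le V$ for all $x$ and $\xi$.

The objective has an $L$-Lipschitz gradient on $\mathbb R^d$. We treat the two classes for which Dorfman et al. give adaptive guarantees.

- **Convex.** The domain is convex and compact with diameter $D$, and $f$ is convex with a global minimizer $x^*\in\mathcal K$. The error of an output $\hat x$ is $\mathbb E[f(\hat x)-f^*]/D$. We put $H=LD$.
- **Non-convex.** The domain is $\mathbb R^d$ and $|f|\le M$. The error is $(\mathbb E\|\nabla f(\hat x)\|^2)^{1/2}$. We put $H=\sqrt{LM}$.

In either class every point has error at most $2H$. For a fixed, possibly randomized algorithm, $\mathcal R(V,\delta,S)$ denotes its worst-case error over the class and over adversaries. The algorithm does not change with $(V,\delta,S)$. It receives only a crude range $0<V_{\min}\le V_{\max}$, with the promise that $V\le V_{\max}$.

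**Definition 2.2 (Profile).** A *profile* is a continuous, convex, nondecreasing function $\alpha:[0,V_{\max}]\to[0,\infty)$ with $\alpha(0)=0$. Its conjugate is

$$\alpha^*(\rho)=\max_{0\le V\le V_{\max}}\{V\rho-\alpha(V)\}=\int_0^{V_{\max}}(\rho-\alpha'(v))_+\,dv. \tag{1}$$

The second equality holds because $\alpha'$ is nondecreasing.

**Notation.** We write

$$\rho=\frac{\delta S}{T},\qquad r(V,\delta,S)=V\sqrt{\frac{1/m+\delta^2S}{T}},\qquad \gamma=\frac1m+\delta^2,\qquad \Lambda=3\ln(mT).$$

The symbol $\tilde O$ hides factors polylogarithmic in $m$, $T$ and $V_{\max}/V_{\min}$. AdaGrad-Norm is projected gradient descent with step sizes $\eta_0/(\sum_{l\le k}\|g_l\|^2)^{1/2}$. In the non-convex class $\eta_0>0$ is arbitrary, and $\zeta=2M/\eta_0+\eta_0L$.

**Table 1.** Cost of switching in $\mathbb E\|\nabla f\|^2$, omitting logarithms. For DynaBRO, $S$ stands for the number of rounds that contain a switch.

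| Method | Must know | Switching term |
|---|---|---|
| DynaBRO, their Theorem 4.1 | $V,\delta,L$ | $V^2(\delta+1/m)S/T$ |
| DynaBRO, their Theorem 5.2 | $V$ | $V^2S/T$ |
| Corollary 5.3 | $V$ | $V^2\delta^2S/T$ |
| Corollary 5.4 | a crude range for $V$ | $V^2\delta^2S/T$, if $\delta S\le\sqrt{T/m}$ |

### 2.2 Related Work

**Switching identities.** Alistarh et al. (2018) obtain the rate $\tilde O(V\sqrt{\gamma/T})$ for static convex problems with known $V$. Allen-Zhu et al. (2021) allow relabeling at prescribed times, and Turan et al. (2021) study Markovian faults. A recent preprint (arXiv:2612.34076) treats client selection under a bounded number of changes.

The closest work is Dorfman et al. (2024). They count the rounds of their algorithm that contain a switch. We count the switches themselves, so that algorithms with different batching can be compared. Their convex bounds are linear in their count, and the proofs treat the affected rounds as fixed before the batch lengths are drawn. For switches at prescribed steps, Lemma 3.3 shows that the dependence is instead $\sqrt{S/T}$.

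**Limits of adaptation.** Confusing rare noise with contamination is a standard device. Karimireddy et al. (2021) use it when identities may change at every step. Jain et al. (2022) show that one can adapt to an unknown corruption level, but not to that level and the variance together. Liu and Gao (2017) prove a related impossibility for density estimation, and Carmon and Hinder (2024) study the price of adaptivity without corruption. Our two-instance argument belongs to this family. What is new is its dependence on switching, and the converse showing that it accounts for the entire price.

**Tools.** The majority center in Algorithm 1 comes from Alistarh et al. (2018) and the Median-Filtered Mean of Dorfman et al. Clipping around a center follows Karimireddy et al. (2021). Applying multilevel Monte Carlo (MLMC) after aggregation is the idea of Dorfman et al., and we use the sequential form of Rhee and Glynn (2015). Grid search within a crude range, followed by validation, is used by Attia and Koren (2024) and Khaled and Jin (2024).

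## 3 Lower Bounds: Rare Noise versus Switching

### 3.1 Motivation

Suppose each honest gradient contains a spike of size $V$ with probability about $\rho$. The spikes shift the mean by about $V\rho$, so an accurate server must take them into account. Yet there are only about $mT\rho=bS$ spikes in the entire run. An adversary with $b$ workers and $S$ phases can plant the same pattern in a noiseless problem, where an accurate server must ignore it.

### 3.2 The Basic Inequality

The results of this section hold for both classes, in dimension one. The algorithm may know $L$ and $M$, and the adversary draws its schedule in advance, independently of the samples.

**Theorem 3.1.** *Let $b\ge1$ and $S\le2T^{b/(b+1)}$. Every algorithm satisfies*

$$\mathcal R(V,0,1)+\mathcal R(0,\delta,S)\ge\tfrac1{128}\min\{V\rho,H\}.$$

*If Assumption 2.1 is relaxed to variance at most $V^2$, the same holds with $\sqrt\rho$ in place of $\rho$.*

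The condition on $S$ is automatic when $b\ge\log_2T$. Taking $V=H/\rho$ gives the following consequence.

**Corollary 3.2.** *Under the same conditions, if $\mathcal R(H/\rho,0,1)\le H/256$, then $\mathcal R(0,\delta,S)\ge H/256$.*

A method with the standard fault-free rate at every noise level has error below $H/256$ for all $V$ up to $H\sqrt{mT}$, within logarithmic factors. When $b\ge2$ and $T$ is large compared with $m$, such a method therefore has error $\Omega(H)$ on a noiseless problem for some

$$S=\tilde O\big(\sqrt{T/m}\,/\,\delta\big).$$

Tuning the method to a known $\delta$ does not evade Theorem 3.1, since $\mathcal R(V,0,1)\le\mathcal R(V,\delta,1)$.

Under bounded variance the effect is stronger. Suppose a convex method has static error $aV\sqrt{\delta/T}+o(H)$ for all $V$. Taking $V=H/\sqrt\rho$ shows that $O(a^2)$ switches defeat it once $T$ is large.

### 3.3 From Two Instances to a Profile

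The baseline $r$ is unavoidable even when all parameters are known. This follows by applying the static argument of Qiao and Valiant (2018) and Yin et al. (2018) in each phase. Call $(\delta,S)$ *regular* if $\delta=0$ or $\delta m\ge\log_2T$.

**Lemma 3.3.** *For regular pairs, every algorithm has $\mathcal R(V,\delta,S)=\Omega(\min\{r(V,\delta,S),H\})$.*

**Theorem 3.4.** *There is an absolute constant $c>0$ with the following property. For every algorithm there is a profile $\alpha$ such that, for all $V\le V_{\max}$ and all regular pairs,*

$$\mathcal R(V,\delta,S)\ge c\min\big\{H,\;r(V,\delta,S)+\alpha(V)+\alpha^*(\rho)\big\}.$$

*Proof Sketch.* Each pair $(\delta,S)$ on which the algorithm handles noiseless problems gives, through Theorem 3.1, an affine lower bound on its fault-free error as a function of $V$. The profile is the upper envelope of these lines. See Appendix A. □

## 4 Multiscale Clipping: Robustness with a Known Noise Level

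Consider a window of $n$ steps at one query point, with $n$ a power of two. A *level-$j$ block* consists of one worker and an aligned interval of $2^j$ steps. Longer blocks have less noise, but more of them meet a Byzantine phase. Algorithm 1 passes through all lengths, so it does not need to know the best one.

> **Algorithm 1: Multiscale Clipping**
>
> **Input:** the $mn$ messages of a window, and one of two geometries.
>
> - **Option 1:** values in $\mathbb R^d$, with $\mathsf d(y,y')=\|y-y'\|$ and $\theta=\lambda\sqrt{2\Lambda}$ for a guess $\lambda$.
> - **Option 2:** values in $[0,1]$, with $\mathsf d(y,y')=|\sqrt y-\sqrt{y'}|$ and $\theta=\sqrt\Lambda$.
>
> **For** $j=0,\dots,\log_2n$, with $\theta_j=\theta2^{-j/2}$:
>
> 1. Give each level-$j$ block $I$ a value $Y_I$. This is its message if $j=0$, and otherwise the average of the clipped values of its two halves.
> 2. Find a block value $c_j$ such that more than half of the level's values lie within $\mathsf d$-distance $2\theta_j$ of it. If there is none, exit the loop.
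> 3. Clip each value by Euclidean projection onto $\{y:\mathsf d(y,c_j)\le5\theta_j\}$.
>
> **Return** the average $\hat\mu$ of the current values.

**Lemma 4.1.** *Suppose the clean values in a window of length $n\le T$ are i.i.d. copies of $Z$, with mean $\mu$. Let $s$ be the random number of phases that meet the window. There are an absolute constant $C_1\ge1$ and a variable $W\ge0$, determined by the clean values and satisfying $\mathbb EW^2=O(1/(mn))$, such that:*

*(a) With Option 1, if $\|Z-\mu\|\le\lambda$, then $\|\hat\mu-\mu\|\le\lambda\big(W+C_1\delta\sqrt{\Lambda s/n}\big)$.*

*(b) With Option 2, if $Z\in\{0,1\}$, then $|\hat\mu-\mu|\le W+C_1\delta\big(\sqrt{\mu\Lambda s/n}+\Lambda s/n\big)$. Moreover, $W=0$ when $\mu=0$.*

*Proof Sketch.* Up to length about $n/s$, most blocks are clean, and clipping shrinks the damage in the others. At greater lengths the center can be wrong. A wrong center requires a majority of displaced blocks, so its error is bounded by the damage that is already present. See Appendix B. □

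We use Option 1 in two procedures. Each has a guess $\lambda$ and a budget of $T_0\in[\Lambda,T]$ steps, where $T_0$ is a power of two.

**Convex run.** Let $N$ be the largest power of two with $N\le T_0/\Lambda$. Perform $N$ rounds of AdaGrad-Norm with $\eta_0=D$. Each round starts with a window of one step. After receiving its messages, toss a fair coin to decide whether to double the window. Repeat until the coin says to stop or the length is $N$. If the final length is $2^J$ and $y_j$ aggregates the first $2^j$ steps, use the gradient

$$g=y_0+\sum_{j=1}^J2^j(y_j-y_{j-1}). \tag{2}$$

Return the average iterate, or any point of $\mathcal K$ if the budget runs out.

**Non-convex run.** Given a window length $n$, perform $T_0/n$ rounds of AdaGrad-Norm, each using the aggregate of one window. Return a uniformly random queried iterate.

**Lemma 4.2.** *Let $\lambda\ge V$. The convex run has error*

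$$\tilde O\big(\lambda\sqrt{(1/m+\delta^2S)/T_0}+LD/T_0\big).$$

*For some power of two $n\le T_0$, the non-convex run has squared error*

$$\tilde O\big(\zeta\lambda\sqrt{\gamma/T_0}+\zeta^2/T_0+\lambda^2(1/m+\delta^2S)/T_0\big).$$

## 5 Attaining the Trade-off

Running these procedures on a grid of guesses produces at least one good candidate. The price of adaptivity is paid when choosing among the candidates, and that choice reduces to estimating scalar means.

**Soft-thresholded tails.** Fix a profile $\alpha$. Spend one step to obtain the median $c$ of $m$ scalar messages. Then collect a fresh window of $n$ steps, with messages $X_{t,i}$. Let $\hat p_\pm(v)$ be the output of Option 2 on the indicators $\mathbf 1\{\pm(X_{t,i}-c)>2v\}$. With $\kappa=C_1\Lambda T/n$, return

$$\hat\mu_\alpha=c+2\int_0^{V_{\max}}\Big[\big(\hat p_+(v)-\kappa\alpha'(v)\big)_+-\big(\hat p_-(v)-\kappa\alpha'(v)\big)_+\Big]dv. \tag{3}$$

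Thus $\alpha'(v)$ sets how frequent a deviation of size $2v$ must be before the server believes it. The functions $\hat p_\pm$ are piecewise constant with at most $mn$ breakpoints.

**Lemma 5.1.** *If the clean values are i.i.d. and lie within $V\le V_{\max}$ of their mean $\mu$, then*

$$\big(\mathbb E|\hat\mu_\alpha-\mu|^2\big)^{1/2}=O(\kappa)\big(r(V,\delta,S)+\alpha(V)+\alpha^*(\rho)\big).$$

*Proof Sketch.* Below $V$, thresholding loses at most $\kappa$ times the area under $\alpha'$, which is $\kappa\alpha(V)$. Above $V$, only the adversary produces deviations, and their estimated frequency is at most $\kappa\rho$. What survives is bounded by $\kappa$ times the area in (1). See Appendix D. □

**Theorem 5.2.** *For every profile $\alpha$ and each class, there is an algorithm that is not told $V,\delta,S,L$ or $M$ and has the following guarantee. Put $\bar V=\max\{V,V_{\min}\}$ and $\Phi=r(\bar V,\delta,S)+\alpha(V)+\alpha^*(\rho)$. Simultaneously for all $V\le V_{\max}$, $\delta\le1/3$ and $S\le T$,*

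$$\mathcal R=\tilde O\Big(\Phi+\frac{LD}T\Big)\quad\text{(convex)},\qquad \mathcal R^2=\tilde O\Big(\Phi^2+\zeta\bar V\sqrt{\frac\gamma T}+\frac{\zeta^2}T\Big)\quad\text{(non-convex)}.$$

*The hidden factors depend on neither $\alpha$ nor $d$. Given projections onto $\mathcal K$ and the integrals in (3), the algorithm runs in polynomial time.*

For regular pairs and $V\in[V_{\min},V_{\max}]$, Theorems 3.4 and 5.2 give the convex characterization stated in the abstract. We record three choices of profile.

**Corollary 5.3 (Known noise).** *If $V$ is known, then without knowledge of $L$, $\delta$ or $S$ one can achieve*

$$\mathbb E\|\nabla f(\hat x)\|^2=\tilde O\Big(\zeta V\sqrt{\frac\gamma T}+\frac{\zeta^2}T+\frac{V^2(1/m+\delta^2S)}T\Big).$$

*Proof.* Take $V_{\min}=V_{\max}=V$ and $\alpha=0$. Then $\alpha^*(\rho)=V\rho\le r(V,\delta,S)$. □

This improves the adaptive switching term of Dorfman et al. by a factor $\delta^2$. By Lemma 3.3, for regular pairs, knowing every parameter would improve that term by at most logarithms.

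**Corollary 5.4 (Unknown noise).** *One algorithm attains the bounds of Theorem 5.2 with $\Phi$ replaced by $r(\bar V,\delta,S)$ whenever $\delta S\le\sqrt{T/m}$.*

*Proof.* Take $\alpha(V)=V/\sqrt{mT}$. Then $\alpha(V)\le r(V,\delta,S)$, and $\alpha^*(\rho)=0$ for $\rho\le1/\sqrt{mT}$. □

Corollary 3.2 shows that this threshold is sharp up to logarithms. More switches can be tolerated by accepting a worse dependence on the noise.

**Corollary 5.5.** *In the convex class, fix $m,\delta,L,D$ and $p>1$ with $\delta m\ge2p$. Consider algorithms with fault-free error $\tilde O(V^p/\sqrt T)$ for all $V\in[1,T]$. The largest $S$ for which their error at $V=1$ can tend to zero is $T^{1-1/(2p)}$, up to logarithmic factors.*

*Proof.* For achievability, take $\alpha(V)=V^p/\sqrt T$, for which $\alpha^*(\rho)\le(\rho^p\sqrt T)^{1/(p-1)}$. Conversely, let $S$ exceed $T^{1-1/(2p)}$ by a large enough polylogarithmic factor. The fault-free error at $V=H/\rho$ then tends to zero. Since $1-1/(2p)<b/(b+1)$, Corollary 3.2 applies. Larger $S$ only strengthens the adversary. □

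## 6 Conclusion and Future Work

Adapting to the smoothness and the Byzantine fraction does not reduce robustness to switching beyond logarithmic factors. Adapting to the noise level does, and the loss is described by convex conjugacy.

Our full lower bound assumes $\delta m\ge\log_2T$, and the trade-off may differ for fewer Byzantine workers. In the non-convex class we match the price of adaptivity, but we do not prove that the optimization term $\zeta V\sqrt{\gamma/T}$ is necessary. Under bounded variance we prove only the lower bound. We have not optimized constants or logarithms.

## Appendix Outline

Appendix A proves the lower bounds. Appendix B analyzes Algorithm 1, and Appendix C analyzes the two runs. Appendix D proves Lemma 5.1 and Theorem 5.2.

## A Proofs of the Lower Bounds

**Lemma A.1.** *Let $0<h\le H/2$. There are functions $f_0$ and $\psi$, with $|\psi'|\le1$, such that $f_0$ and $f_1=f_0-h\psi$ belong to the class and have the following property. Suppose that in world $\omega\in\{0,1\}$ the objective is $f_\omega$ and the messages are $f_0'(x_t)-\xi_{t,i}\psi'(x_t)$, for a table $(\xi_{t,i})$ drawn in advance. If the two laws of the table are within total variation $1/2$, the two errors sum to at least $h/8$.*

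*Proof.* The output is the same function of the table and the server's coins in both worlds. Hence any nonnegative losses satisfy $\mathbb E_0\ell_0+\mathbb E_1\ell_1\ge\frac12\inf_x(\ell_0+\ell_1)(x)$.

In the convex class, take $\mathcal K=[0,D]$, $f_0(x)=hx^2/(2D)$ and $\psi(x)=x$. The minimizers are $0$ and $D$. The two normalized gaps sum to $h(x^2+(D-x)^2)/(2D^2)\ge h/4$.

In the non-convex class, take $a=\sqrt{M/L}$, $f_0(x)=ha\cos(x/a)$ and $\psi(x)=a\sin(x/a)$. Both objectives are bounded by $\sqrt2ha\le M$ and have smoothness at most $\sqrt2h/a\le L$. Since $\sin^2u+(\sin u+\cos u)^2\ge1/3$, the squared errors sum to at least $h^2/6$. □

Below, $F(x;\xi)=f_0(x)-\xi\psi(x)$, and the data have mean $\omega h$ in world $\omega$. We assume $V>0$ in the next two proofs, since otherwise there is nothing to show.

**Proof of Theorem 3.1.** Put $q=\rho/16$ and $h=\min\{V\rho,H\}/16$.

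In world 1 there is no adversary. The sample $\xi$ equals $h/q$ with probability $q$ and is zero otherwise. The noise is at most $h/q\le V$.

In world 0 the data are identically zero. The adversary draws a table from the law of world 1. If some legal schedule covers all nonzero cells, it uses that schedule and reports according to the table. Otherwise it does nothing. It remains to bound the probability that no such schedule exists.

The probability that some step has more than $b$ nonzero cells is at most

$$T\binom m{b+1}q^{b+1}\le T\Big(\frac{eS}{16T}\Big)^{b+1}\le\Big(\frac e8\Big)^{b+1}<\frac18,$$

where we used $(S/T)^{b+1}\le2^{b+1}/T$.

If no step has that many, cut time greedily into maximal intervals with at most $b$ nonzero cells each. One Byzantine set covers each interval. Any two consecutive intervals together contain more than $b$ nonzero cells. Needing more than $S$ intervals therefore requires at least $bS/2$ such cells. Their expected number is $mTq=bS/16$, so this event has probability at most $1/8$.

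The two tables are thus within total variation $1/4$, and Lemma A.1 applies. For bounded variance, take $h=\min\{V\sqrt\rho,H\}/16$ instead. The variance in world 1 is then at most $h^2/q\le V^2$. □

**Proof of Lemma 3.3.** Let $P_0$ be uniform on $\{\pm V/2\}$, and let $P_1$ give these points probabilities $(1\pm\epsilon)/2$. The means differ by $h=\epsilon V/2$, and the noise is at most $V$. Since $\mathrm{KL}(P_1\|P_0)\le\epsilon^2$, Pinsker's inequality gives

$$\mathrm{TV}(P_0^k,P_1^k)\le\epsilon\sqrt{k/2}.$$

In both cases below, decrease $\epsilon$ if necessary so that $h\le H/2$.

With no adversary, take $\epsilon=1/(2\sqrt{mT})$. Lemma A.1 gives the term $V/\sqrt{mT}$.

For $\delta>0$, take $\epsilon=(\delta/8)\sqrt{S/T}$. Split time into $S$ intervals, each of some length $k\le2T/S$, so that $\tau=\mathrm{TV}(P_0^k,P_1^k)\le\delta/8$. The law $Q=\max\{P_0^k,P_1^k\}/(1+\tau)$ dominates $(1-\delta/8)P_\omega^k$ for both $\omega$. Hence there are laws $Q_\omega$ with

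$$Q=(1-\delta/8)P_\omega^k+(\delta/8)Q_\omega.$$

In each interval, the adversary selects each worker independently with probability $\delta/8$ and draws its row from $Q_\omega$. It abandons the attack if more than $b$ workers are selected in any interval. Since $S\le T\le2^b$, this has probability at most $S(e/8)^{b+1}<1/4$. Both tables are therefore within $1/4$ of the same product law. Lemma A.1 gives the term $\delta V\sqrt{S/T}$. □

**Proof of Theorem 3.4.** Put $\beta(\delta,S)=128\,\mathcal R(0,\delta,S)$. Let $\mathcal P$ be the finite set of regular pairs with $\beta<H/2$. Define the profile

$$\alpha(V)=\max\Big(\{0\}\cup\big\{V\delta S/T-\beta(\delta,S):(\delta,S)\in\mathcal P\big\}\Big).$$

Fix $V$ and a regular pair, and write $R=128\,\mathcal R(V,\delta,S)$. If $R\ge H/2$, we are done. Otherwise monotonicity of the worst-case error gives $\beta(\delta,S)\le R$, so $(\delta,S)\in\mathcal P$. The definition of $\alpha$ then yields $\alpha^*(\rho)\le\beta(\delta,S)\le R$.

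For any $(\delta',S')\in\mathcal P$, Theorem 3.1 and monotonicity give

$$H>R+\beta(\delta',S')\ge\min\{V\delta'S'/T,H\},$$

where the second inequality is trivial if $\delta'=0$. The minimum must be its first entry, so $\alpha(V)\le R$. Combining these two bounds with Lemma 3.3 proves the theorem. □

## B Properties of Multiscale Clipping

**Proof of Lemma 4.1.** Let $Z_I$ be the clean mean of block $I$, and let $\bar Z$ be the clean mean of the window.

**Concentration.** Let $\mathcal E$ be the event that $\mathsf d(Z_I,\mu)\le\theta_j$ for every level $j$ and every block at that level. Each block violates this with probability at most $2e^{-\Lambda}$. For Option 1, this is the inequality of Pinelis (1994): the mean of $k$ independent centered vectors of norm at most $\lambda$ has norm above $\lambda\sqrt{2\Lambda/k}$ with at most that probability. For Option 2, it follows from Chernoff's bound and $\mathrm{KL}(a\|\mu)\ge(\sqrt a-\sqrt\mu)^2$. There are fewer than $2mn$ blocks, so $\mathbb P(\mathcal E^c)\le4(mT)^{-2}$. Assume $\mathcal E$ until the last step.

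**A level with a clean majority.** Let $\phi_j$ be the fraction of level-$j$ blocks that contain a Byzantine cell. It is nondecreasing in $j$, and $\phi_0\le\delta$. At most $n2^{-j}+s-1$ pairs of an aligned interval and a phase intersect, so

$$\phi_j\le\delta\big(1+(s-1)2^j/n\big).$$

Let $2^{j_0}$ be the largest power of two not exceeding $\max\{1,n/(2s)\}$. Then $\phi_{j_0}<1/2$, $\phi_{j_0}\le3\delta/2$ and $\theta_{j_0}\le2\theta\sqrt{s/n}$.

Call level $j$ *good* if $c_j$ exists and $\mathsf d(c_j,\mu)\le4\theta_j$. At a good level, the clipping set is convex, contains every $Z_I$, and lies within $\mathsf d$-distance $9\theta_j$ of $\mu$. Define the *damage* as the average of $\|Y_I-Z_I\|$ over the current level. Neither averaging halves nor clipping at a good level increases it.

By induction, every level $j\le j_0$ is good and leaves its uncorrupted blocks at $Y_I=Z_I$. Indeed, these blocks form a majority, so any of them qualifies as $c_j$. Any qualifying center is within $2\theta_j$ of one of them, hence within $3\theta_j$ of $\mu$. After level $j_0$ the damage is therefore at most

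$$\Delta=\phi_{j_0}\cdot\operatorname{diam}\{y:\mathsf d(y,\mu)\le9\theta_{j_0}\},$$

where the diameter is Euclidean. For Option 1, $\Delta=O(\delta\lambda\sqrt{\Lambda s/n})$. For Option 2, $\Delta=O(\delta\sqrt{\mu\Lambda s/n}+\delta\Lambda s/n)$.

**Later levels.** If every level at which clipping occurs is good, then $\|\hat\mu-\bar Z\|\le\Delta$.

Otherwise let $j>j_0$ be the first level with a center at distance $u=\mathsf d(c_j,\mu)>4\theta_j$. Before clipping, the damage is at most $\Delta$, and more than half of the values lie within $2\theta_j$ of $c_j$. One of those blocks therefore satisfies

$$\|Y_I-Z_I\|\le2\Delta,\qquad \mathsf d(Y_I,Z_I)\ge u-3\theta_j\ge u/4.$$

All subsequent values stay in the clipping set of level $j$. This set is convex, and each later projection moves a value along a segment toward another value. Hence

$$\mathsf d(\hat\mu,\mu)\le u+5\theta_j\le9u/4\le9\,\mathsf d(Y_I,Z_I).$$

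For Option 1, this gives $\|\hat\mu-\mu\|\le18\Delta$.

For Option 2, put $a=\sqrt{Y_I}+\sqrt{Z_I}$, so that $a\ge\mathsf d(Y_I,Z_I)\ge\theta_j$. Then $\sqrt\mu\le2a$ and $\sqrt{\hat\mu}\le11a$. Thus

$$|\hat\mu-\mu|\le9\,\mathsf d(Y_I,Z_I)\cdot13a=117|Y_I-Z_I|\le234\Delta.$$

In all cases, $\|\hat\mu-\mu\|\le\|\bar Z-\mu\|+234\Delta$ on $\mathcal E$.

**The failure event.** For Option 1, level 0 is always good because $\lambda\le\theta_0$. The error is therefore always at most $9\theta$, and we take $W=\|\bar Z-\mu\|/\lambda+9\sqrt{2\Lambda}\,\mathbf 1_{\mathcal E^c}$. For Option 2, take $W=|\bar Z-\mu|+\mathbf 1_{\mathcal E^c}$, which vanishes when $\mu=0$. Both choices satisfy $\mathbb EW^2=O(1/(mn))$. □

## C Runs with a Valid Noise Guess

This appendix proves Lemma 4.2. We use two pathwise inequalities for AdaGrad-Norm, valid for arbitrary vectors $g_k$ (Dorfman et al., 2024, Lemmas G.1 and G.3). Write $\nabla_k=\nabla f(x_k)$ for the gradient in round $k$. In the convex class, with $\eta_0=D$,

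$$\sum_k\langle g_k,x_k-x^*\rangle\le\tfrac32D\Big(\sum_k\|g_k\|^2\Big)^{1/2}. \tag{4}$$

In the non-convex class,

$$\sum_k\|\nabla_k\|^2\le\zeta\Big(\sum_k\|g_k\|^2\Big)^{1/2}+\sum_k\langle\nabla_k-g_k,\nabla_k\rangle. \tag{5}$$

### C.1 Convex Case

For the analysis, complete all $N$ rounds, with the adversary passive and its set frozen after the budget expires. Put $\bar J=\log_2N$. The variables $2^{J_k}/N$ are independent, lie in $[0,1]$, and have total mean $1+\bar J/2$. Hence

$$\mathbb E\exp\Big(\sum_k2^{J_k}/N\Big)\le e^{2+\bar J}.$$

Since $T_0/N\ge\Lambda\ge2+\bar J+\ln T$, the budget runs out with probability at most $1/T$. This adds at most $LD/T$ to the error.

Let $w_{k,j}=2^j\mathbf 1\{J_k\ge j\}$. Let $e_{k,j}=y_{k,j}-\nabla_k$ when $j\le J_k$, and set it to zero otherwise. Summation by parts in (2) gives

$$g_k-\nabla_k=\sum_{j=0}^{\bar J}(w_{k,j}-w_{k,j+1})e_{k,j},\qquad |w_{k,j}-w_{k,j+1}|=w_{k,j}.$$

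Each term with $j<\bar J$ has conditional mean zero, because the next coin is tossed after $e_{k,j}$ is determined.

Let $s_{k,j}$ count the phases that meet the first $2^j$ steps of round $k$, when those steps occur. Different rounds are disjoint, so

$$\mathbb E\sum_kw_{k,j}s_{k,j}\le N+2^j(S-1)\le NS.$$

The coins of a round are independent of its clean samples. Lemma 4.1(a) therefore gives, for every $j$,

$$\mathbb E\sum_kw_{k,j}^2\|e_{k,j}\|^2\le U^2,\qquad\text{where } U^2=O\big(\lambda^2\Lambda N(1/m+\delta^2S)\big).$$

Minkowski's inequality yields $(\mathbb E\sum_k\|g_k-\nabla_k\|^2)^{1/2}\le(\bar J+1)U$. The expected number of rounds that reach level $\bar J$ is one, so Cauchy–Schwarz yields $\mathbb E\sum_kw_{k,\bar J}\|e_{k,\bar J}\|\le U$.

Put $A=\mathbb E\sum_k(f(x_k)-f^*)$. Convexity, (4) and $\|\nabla_k\|^2\le2L(f(x_k)-f^*)$ imply

$$A\le\tfrac32D\big(\sqrt{2LA}+(\bar J+1)U\big)+DU.$$

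Hence $A=O(LD^2+D\Lambda U)$. Dividing by $ND$ and applying Jensen's inequality proves the claim. □

### C.2 Non-convex Case

Put $A^2=\sum_k\|\nabla_k\|^2$ and $E^2=\sum_k\|g_k-\nabla_k\|^2$. By (5), $A^2\le\zeta(A+E)+AE$, so $A^2\le3(\zeta^2+E^2)$.

The phase counts of the $T_0/n$ windows sum to at most $T_0/n+S-1$. By Lemma 4.1(a), a uniformly random iterate has squared error

$$O\Big(\frac{\zeta^2n}{T_0}+\lambda^2\Lambda\Big(\frac\gamma n+\frac{\delta^2S}{T_0}\Big)\Big).$$

Clip $\lambda\sqrt{\gamma T_0}/\zeta$ to $[1,T_0]$ and take $n$ to be the largest power of two not exceeding it. The claim follows because $\gamma\le1/m+\delta^2S$. □

## D Adapting to the Noise Level

**Proof of Lemma 5.1.** An honest majority ensures $|c-\mu|\le V$. Condition on the step that produced $c$. Every clean value satisfies $|Z-c|\le2V$. Thus $p_\pm(v)=\mathbb P(\pm(Z-c)>2v)$ vanishes for $v\ge V$, and

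$$\mu=c+2\int_0^V\big(p_+(v)-p_-(v)\big)\,dv.$$

For $v<V$ and either sign, $|(\hat p-\kappa\alpha')_+-p|\le|\hat p-p|+\kappa\alpha'$. Since $s\le\min\{S,n\}$, Lemma 4.1(b) gives

$$\big(\mathbb E|\hat p-p|^2\big)^{1/2}=O\big(1/\sqrt{mn}+\Lambda\delta\sqrt{S/n}\big).$$

By Minkowski's integral inequality, this range contributes at most $O(\kappa)\,r(V,\delta,S)+4\kappa\alpha(V)$ to the root mean squared error.

For $v\ge V$, all clean indicators are zero. Lemma 4.1(b) then gives $\hat p_\pm(v)\le C_1\delta\Lambda S/n=\kappa\rho$. By (1), this range contributes at most $4\kappa\alpha^*(\rho)$. □

**Proof of Theorem 5.2.** Use the guesses $\lambda=2^kV_{\min}$ for $0\le k<G$, where $G=1+\lceil\log_2(V_{\max}/V_{\min})\rceil$. One guess $\lambda^*$ lies in $[V,2\bar V]$.

Put $Q=\lceil\log_2T\rceil$. The algorithm consists of at most $3G(Q+1)$ consecutive segments, each of at most $T_0+1$ steps. Take $T_0$ to be the largest power of two for which they fit in $T$ steps. If no $T_0\ge\Lambda$ fits, then $T=\tilde O(1)$ and any output satisfies the theorem, because $4LM\le\zeta^2$ and errors are at most $2H$. Otherwise $T/T_0=\tilde O(1)$.

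To estimate $\langle\nabla f(x),u\rangle$ for a unit vector $u$, apply (3) with $n=T_0$ to the projected messages of a fresh segment. Conditionally on the past, Lemma 5.1 bounds the root mean squared error by $\tilde O(\Phi)$.

**Convex case.** Perform one convex run per guess. By Lemma 4.2, the candidate for $\lambda^*$ has error $\tilde O(\Phi+LD/T)$.

Merge two candidates $x,x'$ by $Q$ bisection steps on the line segment between them. At step $k$, estimate the directional derivative at the midpoint, with absolute error $\epsilon_k$. Discard the half toward which the estimate indicates ascent, breaking ties arbitrarily.

By convexity, no discarded point has a value more than $\epsilon_kD2^{-k}$ below that of the midpoint, which is retained. The last interval has length at most $D/T$, and $\|\nabla f\|\le LD$ on $\mathcal K$. Any point $x''$ in it therefore satisfies

$$f(x'')\le\min\{f(x),f(x')\}+D\sum_{k=1}^Q2^{-k}\epsilon_k+\frac{LD^2}T.$$

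Merge all $G$ candidates in succession and take expectations to obtain the convex bound.

**Non-convex case.** Perform one run for each guess and each power of two $n\le T_0$. By Lemma 4.2, a fixed one of the candidates, $x^\circ$, meets the claimed bound.

At each candidate $x$, collect a fresh window of $T_0$ steps. Compute its Option 1 aggregate $\hat g_\lambda$ for every guess. Let $u_\lambda=\hat g_\lambda/\|\hat g_\lambda\|$, or any unit vector if $\hat g_\lambda=0$. On one more segment, estimate all the numbers $\langle\nabla f(x),u_\lambda\rangle$, with absolute errors $\epsilon_\lambda$. The *score* of $x$ is the largest estimate.

Each of these numbers is at most $\|\nabla f(x)\|$. The one for $\lambda^*$ is at least $\|\nabla f(x)\|-2\|\hat g_{\lambda^*}-\nabla f(x)\|$. The score therefore differs from $\|\nabla f(x)\|$ by at most

$$\Delta_x=2\|\hat g_{\lambda^*}-\nabla f(x)\|+\sum_\lambda\epsilon_\lambda.$$

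Lemmas 4.1(a) and 5.1 give $(\mathbb E\Delta_x^2)^{1/2}=\tilde O(\Phi)$. Return the candidate $\hat x$ with the smallest score. Then

$$\|\nabla f(\hat x)\|\le\|\nabla f(x^\circ)\|+2\sum_x\Delta_x.$$

There are at most $G(Q+1)$ candidates, so Minkowski's inequality completes the proof. □
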